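# A short proof of the sample error bound for regularized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how much the error of a regularized least squares model changes when the true distribution is replaced by a finite sample. Jalnapurkar (2006) bounded this *sample error* by a sum of two terms, both defined through an equation involving covering numbers. We give a simpler proof of his theorem. One substitution in the normal equations reduces the problem to the deviation of an empirical second moment matrix, which is controlled by one application of the bounded differences inequality. The proof also gives more: the second term of the bound can be deleted, and the covering number can be replaced by the number 4.

**Keywords.** Learning theory; regularization; sample error; normal equations.

## 1. Introduction

In regularized learning we fit a model to data while penalizing its norm. To choose the weight $\gamma$ of the penalty, we need to know how the model obtained from $m$ observations compares with the one obtained from the true distribution. We begin by describing informally how this comparison has been made, and where it can be shortened.

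### 1.1 *Earlier bounds on the sample error*

The question was studied by Cucker & Smale (2002a). Jalnapurkar (2006) pointed out a gap in their argument and proved the bound recalled below as theorem 1. His proof has four stages.

1. The empirical error is shown to be uniformly close to the true error on a ball. This uses a finite net, a Lipschitz estimate, Hoeffding's inequality and a union bound, as in Cucker & Smale (2002b).
2. The *penalized* errors of the two models are compared.
3. A convexity lemma turns this comparison into a bound on the distance between the models.
4. That distance is used to remove the penalty, which costs an additional square root term.

Rademacher averages (Bartlett & Mendelson 2002) can replace the net, but they require symmetrization and contraction arguments and leave the other three stages in place.

There are also methods based on stability (Bousquet & Elisseeff 2002; De Vito *et al* 2005a) and on perturbation of operators (De Vito *et al* 2005b; Smale & Zhou 2007). The operator method is the closest to ours. These methods avoid covering numbers, but they divide by powers of $\gamma$ even when the models are known to lie in a small ball. As they stand, they do not give theorem 1 for an arbitrary admissible ball. Mourtada & Rosasco (2022) give an elementary analysis of a different quantity, the expected excess error of a well-specified model.

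### 1.2 *A direct comparison of the two models*

Each model satisfies a linear equation, its normal equation. We test the two equations against the function that points from one model to the other and lies on the boundary of the ball. This bounds the sample error directly, and replaces stages 2, 3 and 4. The resulting bound depends on the data only through second moments. Stage 1 is therefore replaced by an estimate for a single random variable, the norm of a matrix.

Subtracting optimality conditions is a standard device; see Smale & Zhou (2007) or Steinwart & Christmann (2008, chapter 5). So is bounding an empirical mean by a variance computation and bounded differences, as we do in lemma 2; see Shawe-Taylor & Cristianini (2004, chapter 4). Our contribution is the inequality of lemma 1, which we have not found in the literature, and the resulting proof of theorem 1 with its original constants.

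### 1.3 *Plan of the paper*

In §2 we fix the notation and state the theorem. In §3 we prove it and look at examples. In §4 we summarize and mention two further questions.

## 2. Formulating the problem

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\rho$ be a probability distribution on $\mathcal Z=\mathcal X\times\mathbb R$. The data $\mathbf Z=(Z_1,\dots,Z_m)$ consist of independent observations with distribution $\rho$. For functions $p,q$ on $\mathcal Z$ we write

$$\langle p,q\rangle=\int_{\mathcal Z}pq\,\mathrm d\rho,\qquad \langle p,q\rangle_{\mathbf Z}=\frac1m\sum_{i=1}^m p(Z_i)q(Z_i),$$

with corresponding seminorms $\|\cdot\|$ and $\|\cdot\|_{\mathbf Z}$. We regard the coordinate $y$, and every function of $x$, as a function on $\mathcal Z$. The *error* of $f:\mathcal X\to\mathbb R$ is then $\mathcal E(f)=\|y-f\|^2$.

The hypothesis space $\mathcal H$ is a vector subspace of $\mathcal C(\mathcal X)$, of any dimension, with an inner product $\langle\cdot,\cdot\rangle_{\mathcal H}$. Fix $\gamma>0$, and let

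$$f_\gamma=\arg\min_{f\in\mathcal H}\big\{\|y-f\|^2+\gamma\|f\|_{\mathcal H}^2\big\},\qquad 
f_{\gamma,\mathbf Z}=\arg\min_{f\in\mathcal H}\big\{\|y-f\|_{\mathbf Z}^2+\gamma\|f\|_{\mathcal H}^2\big\}.$$

The *sample error* is $|\mathcal E(f_{\gamma,\mathbf Z})-\mathcal E(f_\gamma)|$.

Following Jalnapurkar (2006, §3), we assume that both minimizers exist and lie, almost surely, in a ball

$$B=\{f\in\mathcal H:\|f\|_{\mathcal H}\le r\},$$

and that

$$M:=\operatorname*{ess\,sup}_{(x,y)}\ \sup_{f\in B}|y-f(x)|$$

is finite and positive. Our $B,r,M$ are his $B(\gamma),r_\gamma,M_\gamma$. He also assumes that $B$ is compact, which we shall not need.

Let $\mathcal N(B,\eta)$ be the least number of balls of radius $\eta$, in the supremum norm, that cover $B$. Fix $0<\delta<1$. A statement holds *with confidence* $1-\delta$ if it holds on an event of at least that probability. The result to be proved is the following.

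**Theorem 1** (Jalnapurkar 2006). *Suppose that $r\le C/\gamma$ and that $\mathcal N(B,\varepsilon/(8M))\le E(\gamma,\varepsilon)$. Let $\varepsilon_0>0$ satisfy*

$$2E(\gamma,\varepsilon_0)\exp\big[-m\varepsilon_0^2/(2M^4)\big]=\delta. \tag{1}$$

*Then, with confidence $1-\delta$, the sample error is at most*

$$S(\gamma)=2\varepsilon_0+2C\gamma^{-1/2}(2\varepsilon_0)^{1/2}.$$

The only result we quote is the bounded differences inequality (McDiarmid 1989), which takes the place of Hoeffding's inequality in the original proof. It says the following. Let $G$ be a measurable real function of $m$ independent random variables, and suppose that changing any one argument changes $G$ by at most $c/m$. Then, with confidence $1-\delta$,

$$G\le \mathbb E G+c\sqrt{\frac{\log(1/\delta)}{2m}}. \tag{2}$$

## 3. Bounding the sample error via the normal equations

We measure the discrepancy between the sample and the distribution by

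$$\Delta:=\sup_{f,g\in B}\big[\langle y-f,g\rangle_{\mathbf Z}-\langle y-f,g\rangle\big].$$

*Comparing the two models:* The first step involves no probability.

*Lemma* 1. *Whenever $f_\gamma,f_{\gamma,\mathbf Z}\in B$, the sample error is at most $2\Delta$.*

*Proof.* The derivative of each objective vanishes at its minimizer in every direction $g\in\mathcal H$. This gives the normal equations

$$\langle y-f_\gamma,g\rangle=\gamma\langle f_\gamma,g\rangle_{\mathcal H},\qquad 
\langle y-f_{\gamma,\mathbf Z},g\rangle_{\mathbf Z}=\gamma\langle f_{\gamma,\mathbf Z},g\rangle_{\mathcal H}. \tag{3}$$

Put $h=f_{\gamma,\mathbf Z}-f_\gamma$ and $t=\|h\|_{\mathcal H}\le 2r$. We may suppose that $t>0$. Take $f=f_{\gamma,\mathbf Z}$ and $g=rh/t$ in the definition of $\Delta$. By (3),

$$\Delta\ \ge\ \langle h,g\rangle+\gamma\langle h,g\rangle_{\mathcal H}\ =\ \frac rt\|h\|^2+\gamma rt\ \ge\ \frac12\|h\|^2+\gamma rt.$$

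Expanding $\|(y-f_\gamma)-h\|^2$ and using the first equation in (3), we conclude that

$$|\mathcal E(f_{\gamma,\mathbf Z})-\mathcal E(f_\gamma)|=\big|\,\|h\|^2-2\gamma\langle f_\gamma,h\rangle_{\mathcal H}\big|\le\|h\|^2+2\gamma rt\le2\Delta.\qquad\blacksquare$$

*Bounding the discrepancy:* The second step involves neither the minimizers nor the penalty.

*Lemma* 2. *With confidence $1-\delta$, we have $\Delta\le M^2\sqrt{2\log(8/\delta)/m}$.*

*Proof.* Since $\mathcal C(\mathcal X)$ is separable, the supremum defining $\Delta$ may be taken over a fixed countable subset of $B$. By monotone convergence, it is enough to prove the bound for the maximum $\Delta_F$ over $f,g$ in a fixed finite set $F\subset B$.

Let $e_1,\dots,e_n$ be an $\mathcal H$-orthonormal basis of the span of $F$. Define column vectors $u,v$ and a symmetric matrix $\Gamma$ by

$$u(x)=r\,(e_1(x),\dots,e_n(x)),\qquad v(x,y)=(y,u(x)),\qquad 
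\Gamma=\frac1m\sum_{i=1}^m v(Z_i)v(Z_i)^T-\mathbb E[vv^T].$$

The elements of $B$ in this span are the functions $a\cdot u$ with Euclidean norm $|a|\le1$. Hence, outside a $\rho$-null set, which we discard,

$$|v|\le|y|+|u|=\max_{|a|\le1}|y-a\cdot u|\le M.$$

For $f=a\cdot u$ and $g=b\cdot u$, the bracket defining $\Delta$ equals $(1,-a)\cdot\Gamma(0,b)$. Thus $\Delta_F\le\sqrt2\,G$, where $G$ is the operator norm of $\Gamma$.

Each entry of $\Gamma$ is a centred mean of $m$ independent variables, so

$$(\mathbb EG)^2\le\sum_{j,k}\mathbb E\,\Gamma_{jk}^2=\frac1m\sum_{j,k}\operatorname{Var}(v_jv_k)\le\frac{\mathbb E|v|^4}{m}\le\frac{M^4}{m}.$$

Changing one observation adds to $\Gamma$ a symmetric matrix $(ww^T-vv^T)/m$ with $|v|,|w|\le M$. Its norm is at most $M^2/m$, because $(s\cdot w)^2$ and $(s\cdot v)^2$ both lie in $[0,M^2]$ for every unit vector $s$. So (2) applies with $c=M^2$, and with confidence $1-\delta$,

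$$\Delta_F\le\frac{M^2}{\sqrt m}\Big(\sqrt2+\sqrt{\log(1/\delta)}\Big)\le M^2\sqrt{\frac{2\,(2+\log(1/\delta))}{m}}.$$

Finally, $2<\log8$. ■

Together, the two lemmas give an explicit bound.

**Theorem 2.** *With confidence $1-\delta$,*

$$|\mathcal E(f_{\gamma,\mathbf Z})-\mathcal E(f_\gamma)|\le2M^2\sqrt{\frac{2\log(8/\delta)}{m}}. \tag{4}$$

The right side of (4) is exactly the first term of $S(\gamma)$ when $E=4$. To recover theorem 1, only the degenerate case of a smaller $E$ needs a separate word.

*Proof of theorem* 1. We show that $2\varepsilon_0$ is already a bound. Write $E=E(\gamma,\varepsilon_0)$. By (1), $\varepsilon_0=M^2\sqrt{2\log(2E/\delta)/m}$, so for $E\ge4$ the claim follows from (4).

If $E<4$, then at most three balls of radius $\varepsilon_0/(8M)$ cover $B$. For $f,g\in B$ in the same ball,

$$|\mathcal E(f)-\mathcal E(g)|=|\langle g-f,\,2y-f-g\rangle|\le2M\|f-g\|_\infty\le\varepsilon_0/2.$$

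Since $B$ is convex, $\mathcal E(B)$ is an interval. Its length is therefore at most $3\varepsilon_0/2$, and the claim holds almost surely. ■

### 3.1 *Ridge regression and reproducing kernel Hilbert spaces*

Suppose that $|y|\le M_1$ almost surely, and that $\|f\|_\infty\le\kappa\|f\|_{\mathcal H}$ on $\mathcal H$. This covers both of Jalnapurkar's examples. For ridge regression with an orthonormal basis $\varphi_1,\dots,\varphi_n$ we can take $\kappa^2=\sup_x\sum_j\varphi_j(x)^2$. For a Mercer kernel $K$ we can take $\kappa^2=\sup_xK(x,x)$.

In each equation of (3), let $g$ be the minimizer itself. Since $(y-g)g\le y^2/4$, we get $\gamma\|g\|_{\mathcal H}^2\le M_1^2/4$. Thus $r=M_1/(2\sqrt\gamma)$ is admissible, and $M\le M_1+\kappa r$. By theorem 2, with confidence $1-\delta$ the sample error is at most

$$2M_1^2\Big(1+\frac{\kappa}{2\sqrt\gamma}\Big)^2\sqrt{\frac{2\log(8/\delta)}{m}}.$$

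No covering number has to be estimated, and no equation has to be solved numerically. For small $\gamma$ we recover the order $1/(\gamma\sqrt m)$ familiar from the stability method.

### 3.2 *Dependence on the number of observations*

For fixed $\gamma$ and $\delta$, the bound $S(\gamma)$ decreases no faster than $m^{-1/4}$, because $E\ge1$ in (1). The bound (4) decreases like $m^{-1/2}$, and this order cannot be improved in general.

To see this, let $\mathcal H$ consist of the constants, normed by absolute value. Let $\gamma=1$, and let the output be $0$ or $1$ with equal probability. If $\bar Y$ is the mean of the observed outputs, then $f_\gamma=1/4$ and $f_{\gamma,\mathbf Z}=\bar Y/2$. The sample error is

$$\tfrac14\big|\bar Y-\tfrac12\big|\big(\tfrac32-\bar Y\big)\ \ge\ \tfrac18\big|\bar Y-\tfrac12\big|,$$

which is of order $m^{-1/2}$ by the central limit theorem.

## 4. Conclusions and future directions

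We have derived Jalnapurkar's theorem from the normal equations, the variance of a mean, and one use of a standard concentration inequality. The argument needs no union bound over a net, no comparison of penalized errors and no convexity lemma. The covering number and the square root term in $S(\gamma)$ came from those steps, and both are absent from theorem 2. Two extensions suggest themselves.

*Dependent observations:* Lemma 1 holds for any data for which the minimizers lie in $B$. To treat a mixing sequence, one would need only a substitute for the estimate of $\Gamma$ in lemma 2.

*Other loss functions:* The square loss makes the optimality conditions linear and reduces $\Delta$ to second moments. It would be interesting to find an equally short argument for the losses used in support vector machines.
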